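# Condensation of the dilation Laplacian and the price of emphasizing the top of a ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least eigenvector of the dilation Laplacian ranks objects from pairwise comparisons, and its deformation parameter $g$ is meant to improve the top of the ranking. We ask how large $g$ can be when each comparison is observed with a fixed probability $p$. For an arbitrary tournament, we give an entrywise formula for the eigenvector. Past a critical coupling, it condenses on one object and rewards all those compared with that object, whatever the outcome. The largest coupling that is safe for all tournaments is $\log(1+\sqrt2)$. For a total order on $N$ objects, the ranking breaks down at the sharp threshold $\sinh g=\frac14\log N$, although no comparison is wrong. Below the threshold, we compute the asymptotic number of top-$k$ upsets and prove a strict trade-off with Hodgerank. At this threshold the normalized dilation Laplacian does not condense, and it can improve the top by a power of $N$.

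## 1. Introduction

Eigenvectors of graph matrices are a standard way of turning pairwise comparisons into a ranking. Fanuel and Suykens [1] introduced for this purpose the dilation Laplacian, which depends on a coupling $g>0$. As $g\to0$, its least eigenvector reproduces the least-squares method Hodgerank [2]. For larger $g$, they observed fewer upsets among the best objects and a slightly larger Kendall distance to the true order. This paper determines how far the coupling can be increased, and what is gained and lost on the way.

Other spectral methods now have a precise theory. Entrywise bounds are known for Rank Centrality [3, 4] and for singular vector methods [5], and Gaussian limits are known in the Bradley–Terry model [6]. Kunisky, Spielman and Yu [7] find the leading Kendall error of ranking by wins in a weakly biased complete tournament. We know of no statistical analysis of the dilation ranking. Our proofs borrow the leave-one-out idea used in [3, 6].

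The phenomenon that limits $g$ is of Bose–Einstein type. For a diagonal matrix plus a matrix of rank one, it goes back to Kingman [8]. The closest treatment is that of Bernard, Bouchaud and Le Doussal [9], who derive the weight of the condensate in that setting. Lee and Schnelli [10] prove partial localization for a centered Wigner matrix plus an independent diagonal, and Martin, Zhang and Newman [11] show that a hub can capture eigenvector centrality.

Two features are different here. First, the diagonal is a function of the random graph, and for a total order its fluctuations set the threshold. Second, condensation leaves the ranking unchanged in the rank-one model, so all the damage comes from the missing comparisons.

The paper is organized around three questions.

- *When does the ranking fail?* Section 2 describes the eigenvector for every tournament (Theorem 1) and gives the sharp threshold for a planted order (Theorem 2).
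- *What happens before it fails?* Section 3 gives the error at every height of the ranking (Theorem 3) and proves the trade-off observed in [1] (Theorem 4).
- *Does normalization help?* Section 4 shows that it does, at every height.

Section 5 compares the formulas with the simulations of [1]. The proofs are collected in Appendix A.

## 2. Dilation Laplacians of randomly sampled tournaments

### 2.1. Preliminaries

A tournament on $\{1,\dots,N\}$ is given by signs $a_{ij}=-a_{ji}\in\{\pm1\}$, with $a_{ij}=1$ if $i$ beats $j$. Let $\ell_i$ be the number of losses of $i$, and let $T_i=(\ell_i-\min_j\ell_j)/N$. Sorting the $\ell_i$ gives the Borda ranking.

Each pair is observed independently with a fixed probability $p\in(0,1)$, and $W=(w_{ij})$ is the adjacency matrix of the observed pairs. The dilation Laplacian [1] is the positive semi-definite matrix

$$
\mathcal L_g=\mathcal D_g-W,\qquad \mathcal D_g=\operatorname{diag}(d_i),\qquad d_i=\sum_j w_{ij}e^{-ga_{ij}}.
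$$

The *dilation ranking* lists the objects by decreasing entries of the least eigenvector $v$, whose eigenvalue is denoted by $\lambda$. The *normalized ranking*, also from [1], uses the solution of $W\tilde v=\nu\mathcal D_g\tilde v$ with the largest $\nu$. On a connected graph both vectors are positive, and we scale each to have sum one. Ties are broken arbitrarily, and disconnected graphs, which are exponentially unlikely, are ranked arbitrarily.

In the *planted model*, the true order is $1\succ2\succ\dots\succ N$, and each outcome is reversed independently with a fixed probability $\eta\in[0,\frac12)$. This models the missing and corrupted comparisons of [1]. We write

$$
\theta=1-2\eta,\qquad b=2\theta\sinh g,\qquad m=\cosh g-\theta\sinh g,
$$

so that $\mathbb E\,e^{-ga_{ij}}=m+b\,1_{j<i}$. Among the first $k$ objects of a ranking, let $I_k$ count the pairs in the wrong order. Let $U_k$ count the *upsets* among them, that is, the observed comparisons which contradict the ranking. The Kendall distance is $\tau=I_N/\binom N2$. For a general tournament, $\tau_{\rm Borda}$ is the fraction of pairs ranked against the Borda ranking.

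Limits are taken as $N\to\infty$, and $g$ may depend on $N$. The number $\varepsilon>0$ is small and fixed, and "w.h.p." means with probability tending to one.

### 2.2. Motivation from the complete graph

If all pairs are observed, then $v_i=1/(d_i+1-\lambda)$, and the dilation ranking is the Borda ranking for every $g$. Let $\star$ denote the object with the smallest $d_i$, called the *leader*. The other objects carry a total mass of at most $\sum_{i\ne\star}(d_i-d_\star)^{-1}$. When this sum falls below one, the remaining mass has to sit on the leader, as in [8, 9].

With missing comparisons, this mass is passed on only to the leader's *opponents*, the objects with $w_{i\star}=1$.

### 2.3. The least eigenvector of an arbitrary tournament

We first need the leader to be well separated from the other objects. The following lemma is an analogue of the degree gaps of random graphs [12].

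**Lemma 1 (Separation of the leader).** *Let $0<g=o(\log N)$. For every sequence of tournaments, w.h.p.,*

$$
d_i-d_\star\ge\Delta:=e^{-g}\sqrt N/\log N\qquad\text{for all }i\ne\star.
$$

The relevant sum, which can be computed from the data, is now

$$
\Gamma=\sum_{i\ne\star}\frac{p}{d_i-d_\star}.
$$

**Theorem 1 (Condensation formula).** *Let $0<g=o(\log N)$. For every sequence of tournaments, w.h.p. and uniformly in $i\ne\star$, we have $v_i\le1/\Delta$ and*

$$
v_\star=(1-\Gamma)_++o(1),\qquad
v_i=(1+o(1))\,\frac{v_\star w_{i\star}+p(1-v_\star)}{d_i-\lambda}. \tag{1}
$$

The estimates are uniform in the tournament, so they also apply to random tournaments independent of $W$. The numerator in (1) contains $w_{i\star}$ but not $a_{i\star}$. In the condensed phase, an object therefore gains a constant factor from having met the leader, even if it lost.

**Corollary 1 (Condensation is equivalent to failure).** *Let $\varepsilon\le g=o(\log N)$. Suppose that the empirical law of the $T_i$ tends to a law $\mu$ without atoms, and that $v_\star\to f$ in probability. Then, in probability,*

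$$
\tau_{\rm Borda}\to2p(1-p)\,\mathbb P(T<T'<\omega T),\qquad \omega=1+\frac{f}{p(1-f)}\in[1,\infty],
$$

*where $T,T'$ are independent with law $\mu$. The limit is zero if and only if $f=0$.*

For a coupling that does not depend on $N$, there is a universal safe range.

**Corollary 2 (The largest safe coupling).** *Let $g>0$ be fixed.*

1. *If $g\le\log(1+\sqrt2)$, then $v_\star\to0$ in probability for every sequence of tournaments.*
2. *Label the objects by increasing $T_i$. If their empirical law tends to $\mu$ and $T_i\ge\varepsilon(i/N)^{1-\varepsilon}$ for $i\ge N^{1/2-\varepsilon}$, then in probability*
$$
v_\star\to\Big(1-\frac1{2\sinh g}\int\frac{d\mu(t)}t\Big)_+ .
$$
3. *If $g>\log(1+\sqrt2)$, there are tournaments for which $\mu$ has no atoms and $\tau_{\rm Borda}$ has a positive limit.*

### 2.4. The threshold for missing and corrupted comparisons

In the planted model, $\mu$ is uniform on $[0,\theta]$ and the integral above diverges. No fixed coupling causes condensation. However, the divergence is only logarithmic, and the sampling noise cuts it off.

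**Theorem 2 (Sharp threshold).** *In the planted model, let $\varepsilon\le g=o(\log N)$ and $b/\log N\to\beta\in[0,\infty]$. Put $f=(1-\frac1{2\beta})_+$. Then, in probability,*

$$
v_\star\to f,\qquad \tau\to\frac{p(1-p)f}{f+p(1-f)}.
$$

*Suppose moreover that $\beta>\frac12$ and $N^{1/2+\varepsilon}\le k=o(N)$. Then the reported top $k$ misses a fraction $(1-p)f+o(1)$ of the true top $k$ w.h.p., and in probability*

$$
\frac{U_k}{p\binom k2}\to\eta+\theta(1-p)f(1-f). \tag{2}
$$

The critical coupling is given by $\sinh g\sim\log N/(4\theta)$, that is,

$$
g_c=\log\log N-\log(2\theta)+o(1).
$$

To this order it does not depend on $p$.

Formula (2) also shows that upsets are an unreliable guide for choosing $g$. For $\eta=0$, the proportion of upsets becomes positive at the threshold and returns to zero as $f\to1$. In that limit, a fraction $1-p$ of the best objects is absent from the list.

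## 3. Errors below the threshold and emphasis of the top

### 3.1. The error profile

We consider the planted model and treat both versions of the Laplacian together.

**Definition 1 (Error profile).** Let $B=b$ for the dilation ranking, and $B=\log(1+b/m)$ for the normalized ranking. For $x,y\in[0,1]$, put

$$
c=\frac1{e^B-1},\qquad \varphi(y)=\frac1{B(y+c)},\qquad F_x(y)=\frac mb+1_{y<x}-(x+c)\varphi(y).
$$

For Hodgerank, use instead $F^{\rm H}_x(y)=1_{y<x}-\frac12+y-x$. The error profile $\sigma\geq0$ is defined by

$$
\sigma(x)^2=\frac{1-p}{p}\,V(x)+\frac{\eta(1-\eta)}{p\theta^2},\qquad V(x)=\int_0^1F_x(y)^2\,dy .
$$

The function $\varphi$ is a probability density and describes the shape of the eigenvector. The object of true rank $xN$ is displaced by about $\sigma(x)\sqrt N$ positions. For Hodgerank, $V\equiv1/12$, and we denote the constant profile by $\sigma_{\rm H}$.

**Theorem 3 (Asymptotic number of errors).** *Consider one of the following cases.*

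| Method | Range of the coupling | $H$ |
|---|---|---|
| Hodgerank | none | $\sqrt N$ |
| Dilation | $g\ge\varepsilon$, $B\le(\frac12-\varepsilon)\log N$ | $\sqrt N$ |
| Normalized | $g\ge\varepsilon$, $B\le(1-\varepsilon)\log N$ | $\sqrt{cN}$ |

*Then, for $N^\varepsilon H\le k\le N$,*

$$
\mathbb E I_k=(1+o(1))\frac{N^{3/2}}{\sqrt\pi}\int_0^{k/N}\sigma(x)\,dx,\qquad
\mathbb E U_k=p\eta\binom k2+(1+o(1))\,p\theta\,\mathbb EI_k .
$$

By Theorem 2, the constant $\frac12$ in the table cannot be increased. If $B\to\infty$, then $\sqrt{V(x)}=(x+c)\|\varphi\|_2+O(1)$ and $\|\varphi\|_2\sim e^{B/2}/B$. Hence

$$
\mathbb E\tau\sim\sqrt{\frac{1-p}{\pi pN}}\;\frac{e^{B/2}}B .
$$

For the dilation ranking with $b=\beta\log N$, the mean Kendall distance is thus $N^{-(1-\beta)/2+o(1)}$ when $0<\beta<\frac12$. Across the threshold, it jumps from about $N^{-1/4}$ to order one.

### 3.2. A strict trade-off with Hodgerank

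Put $q=m/b-c$, which vanishes for the normalized ranking. At the top, the profile is given by

$$
V(0)=q^2+e^{-B}\Big(\frac1{B^2}-\frac1{4\sinh^2(B/2)}\Big). \tag{3}
$$

**Theorem 4 (Better at the top, worse overall).** *Let $g>0$ be fixed.*

1. *For both rankings and every $\eta$, we have $\int_0^1\sigma(x)\,dx>\sigma_{\rm H}$.*
2. *For the normalized ranking, $\sigma(0)<\sigma_{\rm H}$. For the dilation ranking, the same holds for every $g$ if $\eta=0$, and for all sufficiently small $g$ if $\eta>0$.*

Together with Theorem 3 and the continuity of $\sigma$, this proves both observations of [1] for large $N$. The mean Kendall distance always exceeds that of Hodgerank. In the cases of part 2, there is $x_0>0$ such that the mean number of upsets is smaller whenever $N^{1/2+\varepsilon}\le k\le x_0N$.

The restriction to small $g$ cannot be removed for all $\eta$. As $g\to\infty$, the dilation ranking has $V(0)\to\eta^2/\theta^2$, which exceeds $1/12$ when $\eta>(\sqrt3-1)/4$.

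## 4. Normalization and the absence of condensation

The normalized ranking avoids the failure described in Section 2.

**Proposition 1 (No condensation).** *Let $\varepsilon\le g=o(\log N)$. For every sequence of tournaments, $\max_i\tilde v_i\le N^{-1+o(1)}$ w.h.p. If the empirical law of the $T_i$ has a limit without atoms, the normalized ranking satisfies $\tau_{\rm Borda}\to0$ in probability.*

It is also more accurate where there is no condensation.

**Proposition 2 (Normalization helps at every height).** *In the planted model, choose the couplings of the two rankings so that they have the same $B$. Then*

$$
V_{\rm dilation}(x)-V_{\rm normalized}(x)=q^2>0\qquad\text{for all }x\in[0,1],
$$

*where $q$ refers to the dilation ranking. For $\eta=0$, the dilation ranking at $g$ is matched in this way by the normalized ranking at $\sinh g$.*

For $\eta>0$, a matching coupling exists exactly when $b<\log((1-\eta)/\eta)$. Without corruptions, the difference between the methods can be a power of $N$.

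**Corollary 3 (Gain at the top).** *Let $\eta=0$. In the ranges of Theorem 3, Hodgerank has $\mathbb EU_k=\Theta(k\sqrt N)$ and the dilation ranking has $\mathbb EU_k=\Omega(k\sqrt N/\log^2N)$. For every $N^\varepsilon\le k\le N$, the normalized ranking with $g=\frac12\log(1+N/k)$ has $\mathbb EU_k=O(k^{3/2})$.*

## 5. Comparison with published simulations

Figure 5 of [1] compares the dilation ranking with Hodgerank for $N=200$, $g=0.3$ and $\eta=0$. The table gives the ratios of the plotted means, dilation over Hodgerank. Theorem 3 predicts that these ratios are the averages of $\sqrt{12V(x)}$ over $[0,0.1]$ and over $[0,1]$, whatever the value of $p$.

| Missing comparisons | 11% | 31% | 51% | 71% | Prediction |
|---|---|---|---|---|---|
| Upsets in the top 20 | 0.70 | 0.77 | 0.81 | 0.83 | 0.80 |
| Kendall distance | 1.046 | 1.041 | 1.034 | 1.033 | 1.033 |

No parameter is fitted. The agreement is weaker when few comparisons are missing, since the displacements are then only about one position. This coupling lies in the safe range of Corollary 2.

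## 6. Conclusions

The coupling of the dilation Laplacian can improve the top of a planted ranking, and every fixed coupling increases the Kendall distance. Without normalization, the ranking fails once $g$ reaches about $\log\log N$. For some tournaments it fails as soon as $g>\log(1+\sqrt2)$. The observable quantity $\Gamma$ detects the failure, and normalization prevents it throughout the range $g=o(\log N)$.

These results concern the spectral methods themselves, and other estimators can have smaller errors in noisy sorting [13]. We have not treated $p\to0$, or the rate at which $\tau$ vanishes exactly at the threshold.

## Appendix A. Proofs of the main results

Let $Z=W-\mathbb EW$, so that $W=p\mathbf 1\mathbf 1^\top-pI+Z$. Let $d_j^{(i)}$ be $d_j$ without the term of the pair $\{i,j\}$. We write $\tilde O(x)$ for a quantity bounded by $x\log^CN$, uniformly in the indices, outside an event of probability $O(N^{-10})$. Constants may depend on $p,\eta,\varepsilon$.

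Besides the inequalities of Hoeffding, Bernstein and Berry–Esseen, we use two facts.

**(L)** Suppose that for each $i$ we are given polynomially many vectors $y$ determined by the pairs not containing $i$. Then all of them satisfy $(Zy)_i=\tilde O(\|y\|_2)$. This follows from Hoeffding's inequality and a union bound.

**(M)** Let $Y_e$ be independent centered symmetric $N\times N$ matrices with $\|Y_e\|\le L$ and $\|\sum\mathbb EY_e^2\|\le s^2$. Then $\|\sum Y_e\|=\tilde O(s+L)$, by the matrix Bernstein inequality [14]. In particular, $\|Z\|=\tilde O(\sqrt N)$.

### Proof of Lemma 1

Let $X$ be binomial with parameters $n\in[(N-1)/2,N]$ and $p$, and let $L=\lfloor\sqrt{N/\log N}\rfloor$. The window $|x-np|\le2\sqrt{N\log N}$ has probability at least $1-2N^{-8}$. In a window twice as wide, consecutive probabilities have ratio $1+O(1/L)$.

So if $x$ lies in the first window, each of $x-1,\dots,x-L$ has probability at least a constant times $\mathbb P(X=x)$. It follows that, for real $y$ and $0\le h\le L/2-1$,

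$$
\mathbb P(y\le X\le y+h)\le C\frac{h+1}L\,\mathbb P(X<y)+2N^{-8}.
$$

Now $d_i=e^gX+e^{-g}X'$, where $X,X'$ are independent binomial variables with $N-1$ trials in total. Condition on the one with fewer trials, and apply the bound to the other with $h\le e^g(\Delta+e^g)$. This gives

$$
\mathbb P(y\le d_i\le y+\Delta+e^g)\le\frac{C}{\sqrt{\log N}}\,\mathbb P(d_i<y)+2N^{-8}.
$$

We may take $y=y_i:=\min_{j\ne i}d_j^{(i)}-\Delta$, which is independent of $d_i$. If $i$ minimizes $d$ and another $d_j$ is less than $d_i+\Delta$, then $y_i\le d_i\le y_i+\Delta+e^g$. The events $\{d_i<y_i\}$ are disjoint, since each makes $i$ the unique minimizer. Summing over $i$, the lemma fails with probability $O(1/\sqrt{\log N})$. ∎

### Proof of Theorem 1

Put $t_i=d_i-\lambda$. Since $t_iv_i=(Wv)_i\in(0,1]$, we have $t_\star>0$. Lemma 1 then gives $t_i\ge\Delta$ and $v_i\le1/\Delta$ for $i\ne\star$. Define

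$$
x_i=1/t_i\ \ (i\ne\star),\qquad x_\star=0,\qquad x'_i=w_{i\star}x_i,\qquad G=p\|x\|_1,\qquad \kappa=N^{-1/6}.
$$

*Step 1: a uniform bilinear bound.* Let $n=\lceil N^{2/5}\rceil$ and $\mathcal K=\{y:\|y\|_1\le1,\ \|y\|_\infty\le1/n\}$. The extreme points of $\mathcal K$ have $n$ entries equal to $\pm1/n$, so there are at most $(2N)^n$ of them. For two extreme points, Hoeffding's inequality gives $\mathbb P(|y^\top Zz|>\kappa)\le2e^{-\kappa^2n^2}$. By a union bound and bilinearity, w.h.p.,

$$
|y^\top Zz|\le\kappa\qquad\text{for all }y,z\in\mathcal K. \tag{4}
$$

*Step 2: two entrywise bounds.* We claim that w.h.p.

$$
\max_i|(Zx)_i|+\max_{i\ne\star}|(Zx')_i|=O(\kappa(1+G)). \tag{5}
$$

Fix $i$. For each object $k$ and integer $s\in[0,Ne^g]$, let $y_j=1/\max(d_j^{(i)}-s,1)$ for $j\notin\{i,k\}$, and let $y_i=y_k=0$. Fact (L) applies to these vectors. When $k\ne i$, it also applies to $(w_{jk}y_j)_j$.

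Choose $k=\star$ and $s=\lfloor\lambda\rfloor$, which is allowed since $0\le\lambda\le d_\star$. Then $y_j=(1+O(e^g/\Delta))x_j$ for $j\ne i$. As $Z_{ii}=0$ and $\|x\|_2^2\le\|x\|_1/\Delta$, both maxima in (5) are at most

$$
\tilde O\big(\sqrt{\|x\|_1/\Delta}\big)+O(e^g\|x\|_1/\Delta).
$$

Since $\Delta=N^{1/2-o(1)}$, this proves (5).

*Step 3: the eigenvalue equation.* Let $v'$ be $v$ with its entry at $\star$ set to zero, and let $e=Zv'-pv'$. The equations at $i\ne\star$ read

$$
v'=v_\star x'+p(1-v_\star)x+x\circ e, \tag{6}
$$

where $\circ$ is the entrywise product. The vector $v'$ belongs to $\mathcal K$, and so does $x/(1+\|x\|_1)$ with any choice of signs. Hence (4) gives $\|x\circ e\|_1=O(\kappa(1+G))$.

Sum the entries of (6) and use $\sum_ix'_i=G+(Zx)_\star$. We obtain $1-v_\star=G+O(\kappa(1+G))$. Thus $G$ is bounded and

$$
1-v_\star=G+O(\kappa). \tag{7}
$$

Applying $Z$ to (6) and using (5) now gives $e_i=O(\kappa)$ for all $i\ne\star$. Moreover $t_i\le Ne^g$, so that $G\ge N^{-o(1)}$. By (7), $\kappa=o(1-v_\star)$, and (6) becomes the second formula in (1).

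*Step 4: the mass of the leader.* We have $G=\sum_{i\ne\star}p/(d_i-d_\star+t_\star)\le\Gamma$. By (7), $v_\star\ge(1-\Gamma)_+-o(1)$, which proves the first formula if $v_\star\le\Delta^{-1/2}$. Otherwise $t_\star\le1/v_\star\le\Delta^{1/2}$. Then $G=(1+o(1))\Gamma$, and (7) again gives the formula. ∎

### Proof of Corollary 1

For a given tournament, $\mathbb Ed_i=p((N-1)e^{-g}+2\ell_i\sinh g)$. Since $e^g=O(\sinh g)$, Hoeffding's inequality gives, w.h.p. for all $i$,

$$
d_i-d_\star=2pN\sinh g\,\big(T_i+O(\sqrt{\log N/N})\big). \tag{8}
$$

Let $\gamma=t_\star/(2pN\sinh g)$. It is bounded, since $t_\star\le\sum_it_iv_i\le N$. It tends to zero if $f>0$, since $t_\star\le1/v_\star$. By Theorem 1, the objects other than the leader are listed by increasing values of

$$
(T_i+\gamma+o(1))\,\omega_N^{-w_{i\star}},\qquad \omega_N=1+\frac{v_\star}{p(1-v_\star)}\to\omega .
$$

W.h.p., $\sum_{i:T_i\le t}(w_{ij}-p)=O(\sqrt{N\log N})$ simultaneously for all $j$ and $t$. So the empirical law of $(T_i,w_{i\star})$ tends to $\mu\otimes\mathrm{Bernoulli}(p)$.

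Since $\mu$ has no atoms, the following holds with $o(N^2)$ exceptions. A pair with $T_i<T_j$ is inverted exactly when $w_{i\star}=0$, $w_{j\star}=1$ and $T_j<\omega T_i$. This gives the limit. If $\omega>1$, some interval $[t,\omega t)$ with $t>0$ has positive mass, so the limit is positive. ∎

### Proof of Corollary 2

(1) Since $\sum_iT_i\le N/2$, equation (8) and the Cauchy–Schwarz inequality give $\Gamma\ge(1-o(1))/\sinh g$. The assumption on $g$ says that $\sinh g\le1$.

(2) By Lemma 1, the indices $i<N^{(1-\varepsilon)/2}$ contribute $o(1)$ to $\Gamma$. For the others, $T_i\ge\varepsilon N^{-(1-\varepsilon^2)/2}$ dominates the error in (8). Dominated convergence for the quantile functions gives $\Gamma\to(2\sinh g)^{-1}\int t^{-1}d\mu$.

(3) Add an object that beats all others to a typical planted tournament with $\eta>0$. Then part 2 applies with $\mu$ uniform on $[\eta,1-\eta]$. As $\eta\to\frac12$, the integral tends to $2<2\sinh g$. Corollary 1 completes the proof. ∎

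### Proof of Theorem 2

Here $\mathbb Ed_i=p((N-1)m+b(i-1))$ and $e^g=O(b)$. Hence, w.h.p.,

$$
d_i-d_\star=pb\big(i+O(\sqrt{N\log N})\big). \tag{9}
$$

Let $K=\lceil\sqrt N\log N\rceil$. The indices $i>K$ contribute $(1+o(1))\log N/(2b)$ to $\Gamma$. We show that the others are negligible.

For $i\le K$, let $Y_i=\sum_{j>K}w_{ij}e^{-ga_{ij}}$. These variables are independent and identically distributed. For a number $d_0$ not depending on $i$, we have w.h.p.

$$
d_i=d_0+Y_i+pbi+O(b\sqrt{K\log N}).
$$

Partition the line into intervals $J$ of length $h=bN^{1/3}$. For each of them,

$$
\sum_{i\le K}\mathbb P(Y_i+pbi\in J)=\mathbb E\,\#\{i\le K:Y_1+pbi\in J\}\le\frac h{pb}+1.
$$

Only $O(N)$ intervals can be hit, and $b\sqrt{K\log N}=o(h)$. By Bernstein's inequality, w.h.p. every interval of length $h$ contains $O(h/b)$ of the numbers $d_1,\dots,d_K$.

For $i\le K$ with $i\ne\star$, we have $h\le\Delta\le d_i-d_\star=O(bK)$. These indices therefore contribute

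$$
O\big(b^{-1}\log(bK/\Delta)\big)=O\big((g+\log\log N)/b\big)=o(\log N/b).
$$

Thus $\Gamma=(1+o(1))\log N/(2b)$, and $v_\star\to f$.

The Borda ranking differs from the true order on $o(N^2)$ pairs, and $\mu$ is uniform on $[0,\theta]$. Then $\mathbb P(T<T'<\omega T)=\frac12(1-1/\omega)$, and Corollary 1 gives the limit of $\tau$.

Now let $f>0$, so that $t_\star=O(1)$. By (1) and (9), the objects are listed by increasing values of $(1+o(1))(i+o(k))\omega_N^{-w_{i\star}}$. Up to $o(k)$ objects, the top $k$ therefore consists of the non-opponents with $i\le\alpha_0k$ and the opponents with $i\le\alpha_1k$. Here $\alpha_0=\alpha_1/\omega$ and $(1-p)\alpha_0+p\alpha_1=1$, so

$$
\alpha_0=1-f,\qquad \alpha_1=1-f+f/p.
$$

The missing fraction is $(1-p)(1-\alpha_0)=(1-p)f$. The fraction of inverted pairs in the list tends to $p(1-p)\alpha_0(\alpha_1-\alpha_0)=(1-p)f(1-f)$.

A fixed list with $I$ inversions has $p\eta\binom k2+p\theta I$ upsets on average. By Hoeffding's inequality, the deviation is $\tilde O(k^{3/2})$ simultaneously for all of the at most $N^k$ lists. This proves (2). ∎

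### Proof of Theorem 3

Put $M=cN$, or $M=N$ for Hodgerank, and define

$$
r_i=i+M,\qquad \rho=H/M,\qquad S_i=H+r_i/\sqrt M.
$$

The hypotheses give $N^\varepsilon\le M=O(N)$, $M^{-1/2}=O(\rho)$ and $\rho\le N^{-\varepsilon/2}$.

In Steps 1–4 we show that each method lists the objects by increasing values of

$$
R_i=i+X_i+\tilde O(\rho S_i),\qquad X_i=\sum_{j\ne i}X_{ij}. \tag{10}
$$

Here $X_{ij}$ is centered, depends only on the pair $\{i,j\}$, and satisfies

$$
|X_{ij}|=O(r_i/M),\qquad \operatorname{Var}X_{ij}=\frac{1-p}pF_{i/N}(j/N)^2+\frac{\eta(1-\eta)}{p\theta^2}. \tag{11}
$$

In Steps 1–3, $v$ denotes either eigenvector, and $t_i$ denotes $d_i-\lambda$ or $\nu d_i$ accordingly. Thus $t_iv_i=(Wv)_i$. Note that $B$ is bounded below and is $O(\log N)$.

Let $u_i=1/(Br_i)$. Since $B=\log(1+N/M)$, we have

$$
\sum_i\frac1{r_i}\le B\le\sum_i\frac1{r_i-1}. \tag{12}
$$

Hence $\sum_iu_i=1+O(1/M)$. Also $\|u\|_2=O(M^{-1/2})$, so that $(Zu)_i=\tilde O(M^{-1/2})$.

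*Step 1: the diagonal.* Let $\xi_i=(d_i-\mathbb Ed_i)/(pb)$. Bernstein's inequality gives $\xi_i=\tilde O(\sqrt{i+Nm/b})$. We claim that there are random numbers $\alpha,\delta$, not depending on $i$, such that

$$
t_i=\alpha pB(r_i+\xi_i+\delta),\qquad \alpha=1+\tilde O(\rho),\qquad |\xi_i|+|\delta|=\tilde O(H+\sqrt{r_i}). \tag{13}
$$

The last quantity is both $\tilde O(\rho r_i)$ and $\tilde O(S_i)$.

For the dilation ranking, $\mathbb E\mathcal L_g=p(b\operatorname{diag}(r)-\mathbf1\mathbf1^\top)+\lambda_0I$ for a scalar $\lambda_0$. The least eigenvalue of the bracket is $bs$, where $s<r_1$ solves $\sum_i1/(r_i-s)=b$. By (12), $s\in[0,1]$. Weyl's inequality gives $\lambda=\lambda_0+\tilde O(\sqrt N)$, which is (13) with $\alpha=1$.

For the normalized ranking, $c=m/b$ and $d_i=pb(r_i+\xi_i-1-c)$. Therefore

$$
d_iu_i=\frac{pb}B\big(1+\tilde O(\rho)\big),\qquad (Wu)_i=p+\tilde O(\rho).
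$$

The identity $v^\top Wu=\nu\,v^\top\mathcal D_gu$ gives (13) with $\alpha=\nu b/B$ and $\delta=-1-c$.

In both cases, it follows that $v_i\le1/t_i=\tilde O(1/M)$.

*Step 2: leaving one object out.* We prove that

$$
(Z(v-u))_i=\tilde O(\rho M^{-1/2}). \tag{14}
$$

Fix $i$, and let a prime denote restriction to the indices $j\ne i$. Define $\hat t_j$ from (13) by dropping the term of the pair $\{i,j\}$ from $\xi_j$, rounding $\alpha$ to a multiple of $1/N$, and rounding $\delta$ to an integer. Then $\hat t_j-t_j=\tilde O(1)$. Put

$$
P=pB\operatorname{diag}(r'),\qquad Q=\operatorname{diag}(\hat t)-Z',\qquad |z|_\pm^2=\sum_{j\ne i}r_j^{\pm1}z_j^2.
$$

By (M) and (12), the matrix with entries $Z_{jl}/\sqrt{r_jr_l}$ has norm $\tilde O(M^{-1/2})$. Together with (13), this gives $|(Q-P)z|_-\le\tilde O(\rho)|z|_+$ for all $z$. Since $|Pz|_-=pB|z|_+$, the matrix $Q$ is invertible and $|Q^{-1}z|_+=O(|z|_-)$.

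Let $y=pQ^{-1}\mathbf1$. Since $Pu'=p\mathbf1$, we have $Q(y-u')=(P-Q)u'$. As $|u'|_+=O(1)$,

$$
\|y-u'\|_2\le M^{-1/2}|y-u'|_+=\tilde O(\rho M^{-1/2}).
$$

The rounded values $\alpha\in[0,2]$ and $\delta\in[-N,N]$ range over polynomially many possibilities. For each of them, $y$ is determined by the pairs not containing $i$, with the convention $y=0$ if $Q$ is singular. So (L) gives

$$
\sum_{j\ne i}Z_{ij}(y_j-u_j)=\tilde O(\rho M^{-1/2}).
$$

Next, the eigenvalue equation gives

$$
[Q(v'-y)]_j=(\hat t_j-t_j-p)v_j+Z_{ji}v_i=\tilde O(1/M).
$$

As $|\mathbf1|_-^2\le B$, we obtain $\|v'-y\|_1\le|\mathbf1|_-|v'-y|_+=\tilde O(1/M)$. This proves (14).

*Step 3: linearization.* By (14), $(Wv)_i=p+(Zu)_i+\tilde O(\rho M^{-1/2})$. Hence

$$
\frac1{\alpha Bv_i}=\frac{r_i+\xi_i+\delta}{(Wv)_i/p}=r_i+\delta+\xi_i-\frac{r_i(Zu)_i}p+\tilde O(\rho S_i).
$$

Subtracting $M+\delta$ gives (10), where $X_{ij}$ is the centered version of $p^{-1}w_{ij}(e^{-ga_{ij}}/b-r_iu_j)$. The bracket is independent of $w_{ij}$. Its mean is $F_{i/N}(j/N)$ and its variance is $\eta(1-\eta)/\theta^2$. This gives (11).

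*Step 4: Hodgerank.* The score $h$ has sum zero and solves $(\mathcal L_0h)_i=\sum_jw_{ij}a_{ij}$. Put

$$
\bar h_i=\theta\,\frac{N+1-2i}N,\qquad z=h-\bar h,\qquad \zeta_i=\sum_jw_{ij}(a_{ij}-\bar h_i+\bar h_j).
$$

Then $\mathbb E\zeta_i=0$ and $\zeta_i=\tilde O(\sqrt N)$. With $A=\operatorname{diag}(Z\mathbf1)-Z$, the equation reads $pNz=\zeta-Az$. Since $\|A\|=\tilde O(\sqrt N)$, we get $\|z\|_2=\tilde O(1)$. Iterating once,

$$
pNz=\zeta-\frac{A\zeta}{pN}+\frac{A^2z}{pN}.
$$

The last term has Euclidean norm $\tilde O(1)$. Dropping the pair $\{i,j\}$ changes $\zeta_j$ by $O(1)$, so (L) gives $(A\zeta)_i=\tilde O(N)$. Consequently

$$
-\frac{Nh_i}{2\theta}+\frac{N+1}2=i-\frac{\zeta_i}{2p\theta}+\tilde O(1).
$$

This is (10), and (11) holds with $F=F^{\rm H}$.

*Step 5: regularity of the profile.* Let $s(x)=\sqrt N\sigma(x)$ and $s_i=s(i/N)$. We claim that

$$
S_i/\log^CN\le s_i=O(S_i),\qquad s(x)=s_i+\tilde O(S_iM^{-1/4})\ \text{ if }|Nx-i|=\tilde O(S_i). \tag{15}
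$$

This is immediate for Hodgerank. Otherwise, $\|\varphi\|_2^2=1/(B^2c(1+c))=O(1/c)$, and

$$
\|F_x\|_2\le\frac mb+\sqrt x+(x+c)\|\varphi\|_2,\qquad
\|F_x-F_{x'}\|_2\le|x-x'|^{1/2}+|x-x'|\,\|\varphi\|_2.
$$

These give the upper bound and the second claim. The corruption term causes no difficulty, since $H$ is of order $\sqrt N$ whenever $\eta>0$.

For the lower bound, choose a half of $[0,\min(c,1)]$ whose interior avoids $x$. Its length is of order $c$, and on it $\partial_yF_x\ge(x+c)/(4Bc^2)$. Hence

$$
V(x)=\Omega\big((x+c)^2/(B^2c)\big),\qquad s_i=\Omega\big(r_i/(B\sqrt M)\big).
$$

This suffices for the normalized ranking.

For the dilation ranking we also need $V(x)\ge\log^{-C}N$. Here $m/b\ge e^{-2g}=\Omega(\log^{-2}N)$. If $c\ge m/(2b)$, the previous bound applies. Otherwise, use $V(x)\ge(\int F_x)^2=(m/b-c)^2$. This proves (15).

The function $F_{i/N}^2$ is $O(r_i^2/M^2)$ and has a bounded number of monotone pieces. Comparing the sum in (11) with an integral, we get $\operatorname{Var}X_i=s_i^2+O(S_i^2/M)$.

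*Step 6: inversions.* Below, $\gamma>0$ is a small constant depending on $\varepsilon$. Bernstein's inequality gives $R_i=i+\tilde O(S_i)$, and $|S_j-S_i|=|j-i|/\sqrt M$. So, outside an event of probability $O(N^{-10})$, an inverted pair $i<j$ satisfies $j-i\le L_i:=S_i\log^CN$, for a large constant $C$.

Let $j=i+h\le N$ with $1\le h\le L_i$. After merging $X_{ij}$ and $X_{ji}$, the difference $X_i-X_j$ is a sum of independent centered terms of size $O(S_i/\sqrt M)$. By Step 5, its variance is $2s_i^2(1+O(N^{-\gamma}))$. The Berry–Esseen inequality and (10) give

$$
\mathbb P(j\text{ is ranked above }i)=\Phi\big(-h/(\sqrt2s_i)\big)+O(N^{-\gamma}),
$$

where $\Phi$ is the standard normal distribution function. Since $\int_0^\infty\Phi(-t)\,dt=1/\sqrt{2\pi}$, the sum over $1\le h\le L_i$ is $(1+o(1))s_i/\sqrt\pi$.

The reported top $k$ differs from $\{1,\dots,k\}$ only at indices $k+\tilde O(S_k)$. These indices, and those $i\le k$ with $i+L_i>N$, affect the count by $\tilde O(S_k^2)$. This is negligible by (15), because $S_k=O(kN^{-\gamma})$ and $\sum_{i\le k}S_i\ge kS_k/2$. Therefore

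$$
\mathbb EI_k=(1+o(1))\sum_{i\le k}\frac{s_i}{\sqrt\pi},
$$

and (15) turns the sum into the stated integral.

*Step 7: upsets.* For a fixed list of $k$ objects with $I$ inversions, the number of upsets equals

$$
\sum_{i<j\text{ in the list}}w_{ij}1_{a_{ij}=-1}\;+\sum_{i<j\text{ inverted in the list}}w_{ij}a_{ij}.
$$

By Hoeffding's inequality and a union bound, the second sum is $p\theta I+\tilde O(\sqrt{kI})$ for all lists simultaneously.

For the set $\{1,\dots,k\}$, the first sum has mean $p\eta\binom k2$. Exchanging $n$ objects can be done in at most $N^{2n}$ ways. It changes at most $2kn$ terms and preserves the mean, so it changes the sum by $\tilde O(n\sqrt k)$. For the reported list, $n=\tilde O(S_k)$.

The total expected error is thus $\tilde O(\sqrt{k\,\mathbb EI_k}+S_k\sqrt k)=o(\mathbb EI_k)$. ∎

### Proof of Theorem 4

(1) The function $F^{\rm H}_x(y)$ has mean zero in each variable. Direct integration gives

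$$
\iint1_{y<x}F^{\rm H}_x(y)\,dx\,dy=\frac1{12},\qquad \int_0^1xF^{\rm H}_x(y)\,dx=-\frac1{24}\big(y^2(1-y)^2\big)''.
$$

After two integrations by parts, we find

$$
\iint F_x(y)F^{\rm H}_x(y)\,dx\,dy=\frac1{12}+\frac1{24}\int_0^1\varphi''(y)\,y^2(1-y)^2\,dy>\frac1{12},
$$

since $\varphi$ is strictly convex. The Cauchy–Schwarz inequality in $y$ yields $\int_0^1\sqrt{V}>1/\sqrt{12}$. As $\sigma$ is a convex and strictly increasing function of $\sqrt V$, Jensen's inequality gives the result.

(2) The function $F_0$ has mean $q$ and variance $c^2(\|\varphi\|_2^2-1)=e^{-B}/B^2-c^2$. This is (3). With $t=B/2$,

$$
\frac1{t^2}-\frac1{\sinh^2t}=2\sum_{n\ge1}\frac{\pi^2n^2-t^2}{(\pi^2n^2+t^2)^2}<\frac13 .
$$

So $V(0)<q^2+e^{-B}/12$, which settles the normalized case. For the dilation ranking,

$$
2q=\sqrt{\theta^{-2}+t^{-2}}-\coth t>0, \tag{16}
$$

because $\coth^2t=1+\sinh^{-2}t<1+t^{-2}$. As $g\to0$ we have $q=O(t)$, and hence $V(0)<1/12$ for small $g$.

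If $\theta=1$, then $\coth t\ge\max(1,1/t)$ gives $2q\le\frac12\min(t,1)$. Therefore $12q^2\le\frac34\min(t,1)<1-e^{-2t}$ for every $t>0$. ∎

### Proof of Proposition 1

The Rayleigh quotient of $\mathbf1$ gives $\nu\ge e^{-g}$. W.h.p., $d_i\ge e^{-g}pN/2$ for all $i$. Since $\nu d_i\tilde v_i=(W\tilde v)_i\le1$, we get $\tilde v_i\le N^{-1+o(1)}$.

Then $\|Z\tilde v\|_2\le\|Z\|\,\|\tilde v\|_2\le N^{o(1)}$, so $\nu d_i\tilde v_i=p+o(1)$ for all but $o(N)$ objects. By (8) and $d_i=O(N\sinh g)$, these objects are listed by increasing values of $T_i+o(1)$. If the limit law has no atoms, only $o(N^2)$ pairs are inverted. ∎

### Proof of Proposition 2

For every $x$, the function $F_x$ has mean $q$, and $F_x-q$ depends on the coupling only through $B$. Hence $V(x)-q^2$ is the same for both methods. We have $q=0$ for the normalized ranking, and $q>0$ for the dilation ranking by (16). If $\eta=0$, the normalized ranking has $B=2g$ and the dilation ranking has $B=2\sinh g$. ∎

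### Proof of Corollary 3

The statement for Hodgerank follows directly from Theorem 3.

For the dilation ranking, $V(x)\ge q^2$. The function

$$
q=\frac1{e^{2g}-1}-\frac1{e^{2\sinh g}-1}
$$

is positive, continuous, and asymptotic to $e^{-2g}$ as $g\to\infty$. Since $e^g=O(\log N)$ in the range of Theorem 3, we have $q=\Omega(\log^{-2}N)$.

For the normalized ranking, the stated coupling gives $c=k/N$ and $H=\sqrt k$. Theorem 3 applies with a smaller $\varepsilon$, and (15) gives $s_i=O(\sqrt k)$ for all $i\le k$. ∎

## References

[1] M. Fanuel and J. A. K. Suykens. Deformed Laplacians and spectral ranking in directed networks. arXiv:1511.00492.

[2] X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127, 2011.

[3] Y. Chen, J. Fan, C. Ma and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47, 2019.

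[4] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

[5] Z. S. Zhong and S. Ling. Improved theoretical guarantee for rank aggregation via spectral method. arXiv:2309.03808.

[6] C. Gao, Y. Shen and A. Y. Zhang. Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12, 2023.

[7] D. Kunisky, D. A. Spielman and X. Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597.

[8] J. F. C. Kingman. A simple model for the balance between selection and mutation. *J. Appl. Probab.* 15, 1978.

[9] M. Bernard, J.-P. Bouchaud and P. Le Doussal. A mean-field theory for heterogeneous random growth with redistribution. arXiv:2503.23189.

[10] J. O. Lee and K. Schnelli. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. arXiv:1310.7057.

[11] T. Martin, X. Zhang and M. E. J. Newman. Localization and centrality in networks. arXiv:1401.5093.

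[12] B. Bollobás. Degree sequences of random graphs. *Discrete Math.* 33, 1981.

[13] M. Braverman and E. Mossel. Noisy sorting without resampling. *Proc. SODA*, 2008.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
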